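# A Universal Scheduler for Linear-Quadratic Games with Open-Loop Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite-horizon zero-sum stochastic linear-quadratic differential game in which the minimizer's controller receives the state only at instants drawn independently of the state. The maximizer sees these instants as they occur but cannot foresee the random draws. We ask whether one law for the gaps between transmissions is good for all such games. Under the standard Riccati assumptions, we prove that independent gaps, uniform on $[0,m]$, give a security level against a fully informed maximizer that is no worse than that of any state-independent scheduler of rate $1/m$, with any controller. This scheduler uses no knowledge of the game and has rate $2/m$. The factor two cannot be lowered, and no other renewal scheduler attains it. For deterministic, Bernoulli and Poisson schedulers no finite factor suffices, even if they are tuned to the game and the maximizer never receives a measurement. For scalar games we also find a saddle point among state-independent schedulers under a rate budget. Its gaps are either constant or equal to a dead time plus an exponential waiting time.

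## I. Introduction

A controller that is updated over a costly link runs in open loop between transmissions. An opponent can use each such interval to move the state away from the controller's estimate. The opponent pays first and profits later, so an unexpected transmission can spoil the attempt. The law of the gaps between transmissions therefore matters along with their mean.

Aggarwal, Başar and Maity [1] study a linear-quadratic (LQ) game in which each player consists of a scheduler and a remote controller, and past transmission instants are public. For tractability, they use open-loop schedulers that toss an independent coin in every time slot. This leads to our question: *how much communication can this choice of law waste, and is there a law that is nearly optimal in every game?*

We show that the waste can be arbitrarily large, and that the uniform law loses at most a factor of two in rate. Throughout, schedulers are state-independent, and performance is the expected average cost that the minimizer can guarantee.

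### A. Related Work

*1) Networked control systems:* For prescribed sampling instants, the minimax controller and the conjugate-point bound on the longest gap go back to [2]; see also [3]. Mirkin [4] proved that equal spacing is $H^2$ and $H^\infty$ optimal among sampling patterns of a given density. Antunes and Hespanha obtained discrete-time results of this kind [5] and a related limitation of event-triggered control [6]. The $H^\infty$ statements in these works require the bound for each realized pattern. We average over a pattern that the disturbance cannot foresee, and equal spacing can then be worse than optimal by any factor. Control design for a *given* random transmission law is treated in [7], [8].

*2) Networked games:* In [9], escape times of a Riccati equation determine the deterministic transmission instants of a pursuer. The work [10] optimizes the minimizer's sensing while the maximizer is held to its perfect-information strategy, and leaves the saddle point open. In [1], unbounded gaps are accommodated by assuming that an additional Riccati equation [1, (15)] has a nonpositive solution. We use neither that assumption nor the equilibrium results of [1].

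*3) Inspection games:* Choosing between periodic and random timing is a familiar problem in monitoring [11], [12] and security [13]. Delayed exponential gaps, which appear in our scalar solution, already occur in that literature. Our lower bound uses the waiting time seen from a typical instant, a device also used for patrolling games in [14]. We are not aware of a universal scheduler of the present kind in any of these lines of work.

Our contributions, all under Assumption 1 below, are as follows.

1. **A universal scheduler.** Uniform gaps at twice the rate match or improve the security level of every state-independent scheduler (Theorem 1). As a result, one Riccati equation locates, within a factor of two, the least rate at which such schedulers keep the cost finite (Proposition 1).
2. **Sharpness.** No game-independent scheduler in this class achieves a smaller factor, and the uniform law is the only renewal law that achieves two (Theorem 2). Deterministic, Bernoulli and Poisson schedulers achieve no finite factor, even after tuning (Theorem 3).
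3. **An exact scalar solution.** For a scalar state, a state-independent scheduler and a fully informed maximizer, we give a saddle point and the critical rate in closed form (Theorem 4).

**Organization:** Section II formulates the problem, and Section III gives two basic bounds. Section IV treats the universal scheduler and Section V the scalar game. Examples and conclusions are in Sections VI and VII. The longer proofs are in the appendices.

**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|x\|_Q^2=x^\top Qx$, and $a_+=\max\{a,0\}$. The indicator of a set $E$ is $\mathbf 1_E$.

## II. Problem Formulation

The state obeys
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+G\,dW,\qquad x(0)\sim\mathcal N(0,\Sigma_0),$$
where $W$ is a standard Brownian motion and $G$ has full column rank. Player $\mathrm P_1$ minimizes, and $\mathrm P_2$ maximizes,
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tc\,dt,\qquad c=\|x\|_Q^2+\|u_1\|^2-\|u_2\|^2,$$
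with $Q\succeq0$. The control weights $R_i$ of [1] have been absorbed into $B_i$. Each player $i$ has a private random variable $\zeta_i$, and $x(0),W,\zeta_1,\zeta_2$ are independent.

Every game in this paper satisfies the usual conditions for the perfect-information problem [3].

**Assumption 1.** The pair $(A,B_1)$ is stabilizable, $(A,Q^{1/2})$ is observable, and
$$A^\top P+PA+Q+P(B_2B_2^\top-B_1B_1^\top)P=0\tag{1}$$
has a solution $P\succeq0$ for which $\tilde A=A+(B_2B_2^\top-B_1B_1^\top)P$ is Hurwitz.

We put
$$C=B_1^\top P,\qquad F=A+B_2B_2^\top P=\tilde A+B_1C,\qquad J^*=\operatorname{tr}(G^\top PG).$$

### A. Open-Loop Schedulers

A *clock* is a random set $\mathtt T=\{0=t_0<t_1<\cdots\}$ of transmission instants, determined by $\zeta_1$. Let $n(T)$ be the number of its points in $[0,T]$, and let $\ell(t)$ be its last point in $[0,t]$. Its *rate* is
$$\rho=\limsup_{T\to\infty}\mathbb E\,n(T)/T,$$
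which we require to be finite. No stationarity is assumed.

A *renewal* clock has positive i.i.d. gaps, with survival function $S(a)=\mathbb P(t_1>a)$ and finite mean $\bar\tau=\int_0^\infty S$. Its rate is $1/\bar\tau$. We use three families.

- The *Bernoulli* clock of [1], with slot $h>0$ and idle probability $p\in[0,1)$, has $S(a)=p^{\lfloor a/h\rfloor}$ and rate $(1-p)/h$. It is periodic when $p=0$.
- The *Poisson* clock of rate $\rho$ has $S(a)=e^{-\rho a}$.
- The *uniform* clock with parameter $m$ has $S(a)=U_m(a):=(1-a/m)_+$ and rate $2/m$.

### B. Information Structures and Security Levels

A policy $\mu_1$ of $\mathrm P_1$ consists of a clock and a controller. The controller produces a locally square-integrable input, with $u_1(t)$ a measurable function of $t$, $\zeta_1$ and $\{x(t_j):t_j\le t\}$. All our upper bounds use the *standard controller* of [1], [2]:
$$u_1(t)=-C\hat x(t),\qquad \hat x(t)=e^{\tilde A(t-\ell(t))}x(\ell(t)).\tag{2}$$

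A policy $\mu_2$ of $\mathrm P_2$ makes $u_2(t)$ a measurable function of $t$, $\zeta_2$, $x(0)$, $W|_{[0,t]}$ and $\mathtt T\cap[0,t]$, with $\mathbb E\int_0^T\|u_2\|^2dt<\infty$ for all $T$. This is a *fully informed* maximizer. A player who observes $x$, and observes or can compute $u_1$, can recover $W$. The *security level* of $\mu_1$ is
$$\bar J(\mu_1)=\sup_{\mu_2}J(\mu_1,\mu_2).$$

A policy of $\mathrm P_2$ is *blind* if it uses neither $x(0)$ nor $W$. A clock is *defeated* in a game if, for every $M$, some blind policy obtains $J\ge M$ against every controller used with that clock.

**Remark 1.** In [1], $\mathrm P_2$ has a scheduler too. Against (2), whatever $\mathrm P_2$ learns from that scheduler is contained in the information above. On the other hand, blind policies need only private randomization and no transmissions. Our upper bounds, and our statements that a clock is defeated, therefore hold whichever scheduler $\mathrm P_2$ uses.

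## III. Background and Preliminaries

For square-integrable inputs, Itô's formula and (1) give
$$\mathbb E\int_0^Tc\,dt=TJ^*+\mathbb E\|x(0)\|_P^2-\mathbb E\|x(T)\|_P^2+\mathbb E\int_0^T\big(\|u_1+Cx\|^2-\|w\|^2\big)dt,\tag{3}$$
where $w=u_2-B_2^\top Px$. Under (2), we have $u_1+Cx=Ce$ with $e=x-\hat x$. This error is reset to zero at each transmission, and between transmissions
$$de=(Fe+B_2w)\,dt+G\,dW.\tag{4}$$

### A. A Weighted Deterministic Problem

A *test* consists of a finite horizon $L\ge0$, a square-integrable vector or matrix input $Y$ on $[0,L]$, and a solution of $\dot Z=FZ+B_2Y$. Its payoff density is
$$\phi(t)=\|CZ(t)\|^2-\|Y(t)\|^2.$$
For a nonincreasing weight $S:[0,\infty)\to[0,1]$, define
$$\Gamma(S)=\sup\Big\{\int_0^LS\phi\,dt:\ \text{tests with }Z(0)=G\Big\}\in[0,\infty].$$
Call $S$ *safe* if $\int_0^LS\phi\le0$ for every vector test with $Z(0)=0$.

If $\Gamma(S)<\infty$, then $S$ is safe. Otherwise, adding a large multiple of a violating input to one column of $Y$ would make the payoff unbounded. Also, for nonincreasing $\psi:[0,\infty)\to[0,1]$,
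$$\Gamma(\psi S)\le\psi(0)\,\Gamma(S).\tag{5}$$
Indeed, $\psi=\int_0^{\psi(0)}\mathbf 1_{\{\psi>\theta\}}d\theta$, and each indicator only shortens the horizon of a test.

**Lemma 1.** *If a renewal clock has a safe survival function $S$, then with the controller (2),*
$$\bar J\le J^*+\frac1{\bar\tau}\int_0^\infty\Gamma\big(S(a+\cdot)\big)\,da.$$

*Proof.* See Appendix I. ∎

### B. Policies for the Maximizer

The lower bounds must hold against every controller, including those that make the terminal term in (3) large. We therefore let $\mathrm P_2$ act on a simulated state. It generates signals $(e,w)$ and plays
$$u_2=B_2^\top P\xi+w,\qquad d\xi=(\tilde A\xi+B_1Ce+B_2w)\,dt+G\,dW,\qquad \xi(0)=x(0).\tag{6}$$
In a blind policy, the term $G\,dW$ is dropped and $\xi(0)=0$. We use two constructions of $(e,w)$.

*Brownian attack.* Choose a memory $L\in[0,\infty]$ and put $\sigma(t)=\max\{\ell(t),t-L\}$. Set
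$$e(t)=\int_{\sigma(t)}^tZ(t,s)\,dW(s),\qquad w(t)=\int_{\sigma(t)}^tY(t,s)\,dW(s).\tag{7}$$
The kernels are locally bounded functions of $t$, $s$ and $\ell(s)$, with $\partial_tZ=FZ+B_2Y$ and $Z(s,s)=G$. In the blind version, $Z(s,s)=0$ and $W$ is replaced by a private scalar Brownian motion.

*Pulse attack.* This attack is blind. Fix a vector test with bounded input, $Z(0)=0$ and $L>0$. At launch times $s_i$ chosen causally from the clock, draw independent fair signs $\epsilon_i$ and set
$$(e,w)(t)=\epsilon_i\,(Z,Y)(t-s_i).$$
A pulse ends after time $L$ or at the next transmission, whichever comes first. Pulses must not overlap, and $e=w=0$ outside them.

**Lemma 2.** *Consider one of these attacks, and suppose that $\mathbb E[\|e(t)\|^2+\|w(t)\|^2\mid\mathtt T]$ is bounded by a constant. Then there is $\kappa<\infty$ such that, for every controller and every $T$,*
$$\mathbb E\int_0^Tc\,dt\ \ge\ TJ^*+\mathbb E\int_0^T\big(\|Ce\|^2-\|w\|^2\big)dt-\kappa.$$
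*For a blind attack, the same holds with $TJ^*$ omitted.*

*Proof.* See Appendix I. ∎

A clock cuts $[0,T]$ into $n(T)$ pieces. Put
$$H_T(a)=\frac1T\,\mathbb E\big[\text{number of pieces longer than }a\big],$$
so that $\int_0^\infty H_T=1$. By Lemma 2, launching a pulse at every transmission, with the test multiplied by $M$, gives
$$J\ge M^2\limsup_{T\to\infty}\int_0^LH_T\,\phi\,da.\tag{8}$$
For a renewal clock, $TH_T(a)=S(a)\,\mathbb E\#\{j:t_j<T-a\}$, so $H_T\to S/\bar\tau$ boundedly. Hence *a renewal clock whose survival function is not safe is defeated*.

## IV. Universal Scheduler Policy

### A. Uniform Gaps

**Theorem 1.** *Let $m>0$, and let $\mu^m$ be the uniform clock with parameter $m$ together with the controller (2). In every game satisfying Assumption 1, and for every policy $\mu_1$ of rate at most $1/m$,*
$$\bar J(\mu^m)\ \le\ J^*+\Gamma(U_m)\ \le\ \bar J(\mu_1).\tag{9}$$
*Moreover:*

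1. *For each $v<\Gamma(U_m)$, a single policy of $\mathrm P_2$ obtains $\liminf_T T^{-1}\mathbb E\int_0^Tc\,dt\ge J^*+v$ against all such $\mu_1$.*
2. *If $U_m$ is not safe, every clock of rate at most $1/m$ is defeated.*

*Proof.* For the first inequality in (9), we may assume $\Gamma(U_m)<\infty$, so that $U_m$ is safe. For $t<m$,
$$U_m(a+t)=\Big(1-\frac a{m-t}\Big)_+U_m(t),$$
and the first factor is nonincreasing in $t$. By (5), $\Gamma(U_m(a+\cdot))\le U_m(a)\Gamma(U_m)$. Lemma 1 now gives the inequality.

The second inequality follows from statement 1, which we prove next. Choose a test with $Z(0)=G$ and $\int_0^LU_m\phi>v$. By approximation, we may take $L<m$ and $Y$ smooth. Replace $L$ by a maximizer of $t\mapsto\int_0^tU_m\phi$ on $[0,L]$. Then
$$R(t):=\int_t^LU_m\phi\,ds\ge0,\qquad 0\le t\le L.$$
Since $1/U_m$ is increasing, integration by parts shows that the unweighted tails are also nonnegative:
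$$\Phi(t):=\int_t^L\phi\,ds=\frac{R(t)}{U_m(t)}+\int_t^LR\,(1/U_m)'\,ds\ \ge0.\tag{10}$$
Set $\Phi=0$ beyond $L$.

Let $\mathrm P_2$ use the Brownian attack with memory $L$ and kernels $Z(t-s)$, $Y(t-s)$. Its signals are bounded in mean square, uniformly in the clock. The Itô isometry gives
$$\mathbb E\big[\|Ce(t)\|^2-\|w(t)\|^2\mid\mathtt T\big]=\Phi(0)-\Phi(t-\ell(t)).$$
By (10), the integral of $\Phi(t-\ell(t))$ over any one of the $n(T)$ pieces is at most $\int_0^L\Phi=\int_0^Lt\phi(t)\,dt$, and this number is nonnegative. Lemma 2 and $\rho\le1/m$ thus yield
$$\liminf_{T\to\infty}\frac1T\mathbb E\int_0^Tc\,dt\ \ge\ J^*+\int_0^L\Big(1-\frac tm\Big)\phi(t)\,dt\ >\ J^*+v.$$

For statement 2, start instead from a vector test with $Z(0)=0$ and $\int_0^LU_m\phi>0$. Repeat the argument with the blind Brownian attack, and multiply the test by a large constant. ∎

**Remark 2.** Suppose that each transmission costs $\lambda>0$, as in [1], so that $\lambda n(T)$ is added to $\int_0^Tc\,dt$. By statement 1, a policy of rate $\rho>0$ has total security level at least $J^*+\Gamma(U_{1/\rho})+\lambda\rho$. That of $\mu^{1/\rho}$ is at most $J^*+\Gamma(U_{1/\rho})+2\lambda\rho$. The case $\rho=0$ follows by letting $m\to\infty$. Optimizing over the single parameter $m$ therefore gives at most twice the optimal excess over $J^*$.

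### B. Computation and the Critical Rate

Write $\mathcal R(\Pi)=F^\top\Pi+\Pi F+C^\top C+\Pi B_2B_2^\top\Pi$, and consider
$$\dot\Pi=\mathcal R(\Pi)-\frac{\Pi}{t},\qquad\Pi(0)=0.\tag{11}$$
Without the last term, this is the Riccati equation for periodic sampling. The integral form $\Pi(t)=t^{-1}\int_0^ts\,\mathcal R(\Pi(s))\,ds$ is a contraction on a short interval. Thus (11) has a unique continuous solution on a maximal interval $[0,m^*)$, where $0<m^*\le\infty$.

**Proposition 1.** *If $0<m<m^*$, then $\Gamma(U_m)=\operatorname{tr}(G^\top\Pi(m)G)$. If $m>m^*$, then $U_m$ is not safe. Consequently, every clock of rate below $1/m^*$ is defeated, and every uniform clock of rate above $2/m^*$ has a finite security level with (2).*

*Proof.* For $L\le m<m^*$, differentiating $(m-t)\operatorname{tr}(Z^\top\Pi(m-t)Z)$ along a test gives
$$\begin{aligned}\int_0^LU_m\phi\,dt={}&\operatorname{tr}\big(Z(0)^\top\Pi(m)Z(0)\big)-U_m(L)\operatorname{tr}\big(Z(L)^\top\Pi(m-L)Z(L)\big)\\&-\int_0^LU_m\,\|Y-B_2^\top\Pi(m-t)Z\|^2dt.\end{aligned}$$
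Taking $L=m$, $Y=0$ and arbitrary $Z(0)$ shows that $\Pi\succeq0$. The first claim follows, with the supremum attained by $L=m$ and $Y=B_2^\top\Pi(m-t)Z$.

Now let $m>m^*$. Since $\Pi\succeq0$, we have $\|\Pi B_2B_2^\top\Pi\|\le\|\Pi\|\,\|B_2^\top\Pi B_2\|$. If $B_2^\top\Pi B_2$ were bounded near $m^*$, Grönwall's inequality would prevent $\Pi$ from escaping. Hence $b^\top\Pi(\theta)b$ is unbounded as $\theta\uparrow m^*$, for some column $b$ of $B_2$.

The vector $b$ is reachable for $(F,B_2)$, so we may fix an input that steers $0$ to $b$ in time $m-m^*$. Use zero input until $m^*-\theta$, this input until $m-\theta$, and the above feedback afterwards. The weighted payoff is at least $(\theta/m)\,b^\top\Pi(\theta)b$ minus a constant, which is positive for a suitable $\theta$. The last sentence of the proposition follows from Theorem 1. ∎

### C. Sharpness

The next result shows that the factor two is needed even for a much weaker form of universality, which asks only for finiteness and compares only with Bernoulli clocks.

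**Theorem 2.** *Fix $m>0$ and a clock of rate $\rho$. Suppose that this clock is not defeated in any game in which some Bernoulli clock of rate $1/m$, with the controller (2), has a finite security level. Then $\rho\ge2/m$. If $\rho=2/m$, then*
$$H_T(a)\to\frac2m\,U_m(a)\qquad\text{for every }a>0.$$
*In particular, the uniform clock is the only renewal clock of rate at most $2/m$ with this property.*

Theorem 2 concerns a clock chosen before the game. The usual families fail even when they are tuned afterwards.

**Theorem 3.** *For every $K\ge1$ there is a game satisfying Assumption 1 in which the uniform clock of rate $2$ has a finite security level with (2), while every deterministic, Bernoulli or Poisson clock of rate at most $K$ is defeated. The slot length of the Bernoulli clock may be arbitrary.*

*Proof of Theorems 2 and 3.* See Appendix II. ∎

Both proofs use games in which the map from $w$ to $Ce$ in (4) is close to a delay $d$ with gain $\gamma$. For an exact delay, safety would mean $\gamma^2S(a+d)\le S(a)$ for all $a$. When $\gamma^{-2}=1-d/m$, a Bernoulli clock with slot $d$ and rate $1/m$ meets this condition. A clock that works for every $d<m$ must then have $S(d)\le1-d/m$, which explains the uniform law.

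## V. Equilibrium Scheduler Policy for Scalar Games

Let the state be scalar. Put $b=B_2B_2^\top$ and $\beta=\sqrt b\,\|C\|$, and assume $\beta>0$. Define
$$q(k)=k^2+2Fk+\beta^2,$$
and let $\bar k$ be the smallest positive root of $q$, or $\infty$ if there is none. For $0<k_0<\bar k$, set
$$k_1=\big(k_0-\sqrt{q(k_0)}\big)_+,\qquad d=\int_{k_1}^{k_0}\frac{dk}{q(k)},\qquad\nu=\frac{k_1}{q(k_1)}.\tag{12}$$
Finally, with $\omega=\sqrt{\beta^2-F^2}$ in the second case, let
$$\tau^*=\begin{cases}\int_0^\infty dk/q(k),&F\ge0,\\[2pt] \pi/(2\omega)+|F|/\omega^2,&-\beta<F<0,\\[2pt] \infty,&F\le-\beta.\end{cases}\tag{13}$$

**Theorem 4.** *In a scalar game with $\beta>0$, restrict $\mathrm P_1$ to clocks of rate at most $r>0$, and let $\mathrm P_2$ be fully informed.*

1. *If $r\le1/\tau^*$, every policy of $\mathrm P_1$ has an infinite security level.*
2. *If $r>1/\tau^*$, there is a unique $k_0\in(0,\bar k)$ with $d+\nu=1/r$. The game has a saddle point in which $\mathrm P_1$ uses (2) and i.i.d. gaps $d+\nu E$, where $E$ is exponential with mean one. The value is*
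$$J^*+\frac{rG^2}{b}\Big(\int_{k_1}^{k_0}\frac{k\,dk}{q(k)}+k_1\nu\Big).\tag{14}$$
*This clock is periodic exactly when $2Fk_0+\beta^2\ge0$.*

*Proof.* See Appendix III. ∎

Thus periodic transmission is optimal at every feasible rate when $F\ge0$. When $F<0$, the equilibrium clock is periodic at high rates and random at low feasible rates.

## VI. Performance Evaluation

We compare critical rates in two scalar games. For periodic clocks, the limiting period is the classical conjugate point $\tau_{\rm per}=\int_0^\infty dk/q(k)$ when $F>-\beta$ [2], [4].

For a Poisson clock, multiplying a test by $e^{-\rho t/2}$ moves the pole $F$ to $F-\rho/2$. Its survival function is therefore safe exactly when $\rho\ge2(F+\beta)$. Under strict inequality, the estimate (16) in Appendix II gives a finite security level.

**Example 1.** The first example of [1] has $A=1.5$, $Q=4$, $B_1^2=1$ and $B_2^2=0.5$ after normalization. The equation [1, (15)] has the solutions $2$ and $4$, so the additional assumption made there does not hold. Our results apply, with $F\approx5.062$ and $\beta\approx5.037$.

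**Example 2.** Take $B_1=B_2=1$, $A=-2+\varepsilon$ and $Q=-2A$, with $0<\varepsilon<1$. Then $P=\beta=1$ and $F=-1+\varepsilon$, so
$$\frac{\tau^*}{\tau_{\rm per}}=\frac{\pi/2+|F|/\omega}{\pi/2+\arctan(|F|/\omega)}\longrightarrow\infty\qquad(\varepsilon\downarrow0).$$
Randomization can thus save an unbounded factor even with one state.

| Critical rate | Periodic | Poisson | Best clock |
|---|---|---|---|
| Example 1 | 5.05 | 20.2 | 5.05 |
| Example 2, $\varepsilon=0.01$ | 0.0470 | 0.0200 | 0.0164 |

## VII. Conclusions & Discussion

If a factor of two in rate is acceptable, the minimizer's open-loop scheduler can be designed without knowing the game. Uniform gaps achieve this factor, and no game-independent clock achieves a smaller one. The Bernoulli family offers no such guarantee.

The comparison (9) is between security levels against a fully informed opponent. When the opponent's communication is also limited, Remark 1 still applies, but we have not computed the Nash equilibrium of that game. Schedulers that react to the state are also outside our comparison.

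## Appendix I: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Fix a policy of $\mathrm P_2$. Under (2), $\|u_1(t)\|$ is at most a constant times $\sup_{s\le t}\|x(s)\|$. By Grönwall's inequality, all signals are square integrable on finite horizons, and (3) applies.

Let $(e^j,w^j)(a)$ be the values that $(e,w)$ would take at time $t_j+a$ if there were no transmission after $t_j$. By causality, they equal the true values for $a<t_{j+1}-t_j$. Jointly with $t_j$, they are independent of this gap. The contribution of the $j$th gap to the last term of (3) is therefore
$$\mathbb E\int_0^{(T-t_j)_+}S(a)\big(\|Ce^j(a)\|^2-\|w^j(a)\|^2\big)da,\tag{15}$$
and the two terms are separately finite.

Condition on $x(0)$, $\zeta_2$, $t_0,\dots,t_j$ and $W|_{[0,t_j]}$, with $t_j<T$. Then $w^j$ is adapted to the Brownian motion $W^j=W(t_j+\cdot)-W(t_j)$. Take $L\le T-t_j$ with $S(L)>0$, so that $w^j$ is square integrable on $[0,L]$. The Itô representation theorem, (4) and the stochastic Fubini theorem give
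$$w^j(a)=\bar w(a)+\int_0^aY(a,s)\,dW^j(s),\qquad e^j(a)=\bar e(a)+\int_0^aZ(a,s)\,dW^j(s).$$
Here $(\bar e,\bar w)$ is a deterministic test with $\bar e(0)=0$. The kernels may be random, but they satisfy $\partial_aZ=FZ+B_2Y$ and $Z(s,s)=G$.

By the Itô isometry, the conditional payoff on $[0,L]$ equals
$$\int_0^LS\big(\|C\bar e\|^2-\|\bar w\|^2\big)da+\int_0^L\mathbb E\int_s^LS(a)\big(\|CZ(a,s)\|^2-\|Y(a,s)\|^2\big)da\,ds.$$
The first term is nonpositive because $S$ is safe. In the second, the inner integral is pathwise at most $\Gamma(S(s+\cdot))$.

Let $L$ increase to the supremum of its allowed values. It follows that (15) is at most $\mathbb P(t_j<T)\int_0^\infty\Gamma(S(s+\cdot))\,ds$. Sum over $j$, drop the terminal term in (3), and use $\mathbb En(T)/T\to1/\bar\tau$. ∎

### B. Proof of Lemma 2

Since $\tilde A$ is Hurwitz, $\xi$ and $u_2$ are bounded in mean square, uniformly in the clock. We may assume $\mathbb E\int_0^T\|u_1\|^2dt<\infty$, since otherwise the cost is infinite. Condition on $\zeta_1$, which fixes the clock. The constants below do not depend on $\zeta_1$.

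*Step 1: information.* Define a filtration $\mathcal G_t$ as follows.

- For the informed Brownian attack, it is generated by $x(0)$ and $W|_{[0,\sigma(t)]}$.
- For the blind Brownian attack, it is generated by the private Brownian motion on $[0,\sigma(t)]$.
- For the pulse attack, it is generated by the signs of the pulses that have ended by time $t$.

In each case, $e(t)$ and $w(t)$ have zero mean given $\mathcal G_t$. We claim that $\xi(t)-e(t)$ is $\mathcal G_t$-measurable.

For a Brownian attack, (6) and (7) give $\xi(t)=e^{\tilde At}\xi(0)+\int_0^tX(t,s)\,dW(s)$, where
$$X(s,s)=Z(s,s),\qquad\partial_tX=\tilde AX+\mathbf 1_{\{s>\sigma(t)\}}(B_1CZ+B_2Y).$$
Since $\sigma$ is nondecreasing and $F=\tilde A+B_1C$, we have $X(t,s)=Z(t,s)$ for $s>\sigma(t)$. This proves the claim in that case.

During a pulse launched at $s_i$, the same matrix identity gives $\xi(t)-e(t)=e^{\tilde A(t-s_i)}\xi(s_i)$, which depends only on earlier signs. Outside pulses, $\xi(t)$ depends only on pulses that have ended. The claim follows.

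Next, $u_2|_{[0,\ell(t))}$ is $\mathcal G_t$-measurable. In the informed case, induction over the transmissions then shows that the samples received by time $t$, and hence $u_1(t)$, are $\mathcal G_t$-measurable.

In the blind cases, the samples also depend on $(x(0),W)$, but $u_2$ does not. Replace $x$ and $u_1$ by their averages over $(x(0),W)$. By Jensen's inequality, this does not increase the cost. The averaged input is $\mathcal G_t$-adapted, and the averaged state solves the system with $G=0$ and $x(0)=0$. The rest of the proof applies to that system, in which $J^*=0$.

*Step 2: comparison.* Put $u_1^\circ=-C(\xi-e)$, which is $\mathcal G_t$-adapted. By (6), $\xi$ is the state produced by $(u_1^\circ,u_2)$. By (3), this pair satisfies the asserted inequality.

Let $\delta=u_1-u_1^\circ$ and $\Delta=x-\xi$. Then $\dot\Delta=A\Delta+B_1\delta$ and $\Delta(0)=0$, so both processes are $\mathcal G_t$-adapted. Equation (1) reads $\tilde A^\top P+PA=-Q$. Hence the drift of $\xi^\top P\Delta$ is
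$$-\xi^\top Q\Delta-u_1^{\circ\top}\delta+(Ce)^\top\delta+(B_1Ce+B_2w)^\top P\Delta.$$
The last two terms have zero mean by Step 1. With $I_T=\int_0^T(\|\Delta\|_Q^2+\|\delta\|^2)\,dt$, we obtain
$$\mathbb E\int_0^T\big[c(x,u_1,u_2)-c(\xi,u_1^\circ,u_2)\big]dt=\mathbb E\big[I_T-2\xi(T)^\top P\Delta(T)\big].$$

By observability, choose $D$ with $A+DQ^{1/2}$ Hurwitz, and write
$$\dot\Delta=(A+DQ^{1/2})\Delta-DQ^{1/2}\Delta+B_1\delta.$$
The Cauchy–Schwarz inequality gives $\|\Delta(T)\|^2\le c_0I_T$, with $c_0>0$ independent of $T$. The cost difference is thus at least $-c_0\mathbb E\|P\xi(T)\|^2$, which is bounded. Averaging over $\zeta_1$ completes the proof. ∎

## Appendix II: Proofs of Theorems 2 and 3

### A. Games That Approximate a Delay

Given $d,\gamma>0$ and an integer $N\ge1$, let $\mathsf S$ be the $N\times N$ lower shift matrix and $\mathsf e_i$ the coordinate vectors. Set
$$F=\tfrac Nd(\mathsf S-I),\qquad B_2=\tfrac Nd\,\mathsf e_1,\qquad C=\gamma\,\mathsf e_N^\top,\qquad G=I.$$
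Let $P\succ0$ solve $F^\top P+PF=-I$, and define
$$A=F-B_2B_2^\top P,\qquad B_1=P^{-1}C^\top,\qquad Q=I+PB_2B_2^\top P+C^\top C.$$
Substitution verifies (1). Further, $Q\succ0$, $A^\top P+PA\prec0$ and $\tilde A^\top P+P\tilde A=-I-2C^\top C$, so Assumption 1 holds.

We call this the *cascade game* with parameters $(N,d,\gamma)$. In it, $Ce^{Ft}B_2=\gamma g_N(t)$, where $g_N$ is the Erlang density with mean $d$ and variance $d^2/N$.

**Lemma 3.** *Fix $d$ and $\gamma$.*

1. *If $0<h<d$, $0\le p<1$ and $\gamma^2p<1$, then for all large $N$ the Bernoulli clock with parameters $(h,p)$ has a finite security level with (2).*
2. *For the test $Z(0)=0$, $Y=\mathbf 1_{[0,\varepsilon]}$, we have $\|CZ\|^2\to\gamma^2\mathbf 1_{[d,d+\varepsilon]}$ in $L^1[0,L]$ as $N\to\infty$.*

*Proof.* Statement 2 follows from bounded convergence, since $g_N$ concentrates at $d$.

For statement 1, let $S(t)=p^{\lfloor t/h\rfloor}$ and $\|f\|_a^2=\int_0^LS(a+t)\|f(t)\|^2dt$. Delaying $f$ never increases $\|f\|_a$, and a delay of at least $h$ multiplies it by at most $\sqrt p$. By Minkowski's inequality, convolution with $\gamma g_N$ has norm at most
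$$\vartheta=\gamma\Big(\sqrt p+\int_0^hg_N\Big),$$
which is less than one for large $N$. Thus $S$ is safe.

For a test with $Z(0)=G$, write $\alpha=\|Ce^{F\cdot}G\|_a$. Then
$$\int_0^LS(a+t)\phi(t)\,dt\le(\alpha+\vartheta\|Y\|_a)^2-\|Y\|_a^2\le\frac{\alpha^2}{1-\vartheta^2}.\tag{16}$$
Since $F$ is Hurwitz, $\alpha^2$ is at most a constant times $S(a)$. Lemma 1 now applies. ∎

### B. Proof of Theorem 2

Insert a virtual instant whenever $2m$ time units pass without a true or virtual one. Define $H_T'$ as $H_T$, but for the refined set. These functions are nonincreasing and uniformly bounded for large $T$, and $\int_0^{2m}H_T'=1$.

By Helly's theorem, every sequence $T\to\infty$ has a subsequence along which $H_T'$ converges pointwise. Let $H$ be such a limit, so that $\int_0^{2m}H=1$.

The maximizer can launch pulses of horizon $2m$ at all true and virtual instants. As in (8), the clock is then defeated in any game that has a bounded vector test with $Z(0)=0$ and $\int_0^{2m}H\phi>0$.

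Take $0<h<d<a<m$, $p=1-h/m$ and $\gamma^2<1/p$. The Bernoulli clock $(h,p)$ has rate $1/m$. By Lemma 3 and the hypothesis, our clock is not defeated in the cascade game $(N,d,\gamma)$ for large $N$. Use the test with $\varepsilon=a-d$ and let $N\to\infty$. This gives
$$\gamma^2\int_d^aH\le\int_0^{a-d}H,$$
and hence $\gamma^2H(a)\le H(0)$. Letting $\gamma^2\uparrow1/p$ and then $h\uparrow a$, we obtain
$$H(a)\le H(0)\,U_m(a)\tag{17}$$
for $0<a<m$. By monotonicity, $H$ vanishes on $[m,\infty)$.

Each virtual instant ends a piece of length $2m$. Their expected number in $[0,T]$ is therefore at most $TH_T'(m)$, which is $o(T)$ along the subsequence. Hence $H(0)\le\rho$, and integrating (17) gives $1\le\rho m/2$.

If $\rho=2/m$, equality forces $H=(2/m)U_m$ almost everywhere, and so on all of $(0,\infty)$ by monotonicity. This holds for every subsequential limit, so $H_T'$ converges on $(0,\infty)$. One extra cut changes the number of pieces longer than $a$ by at most one. Thus $|H_T-H_T'|\le H_T'(m)\to0$, which gives the stated limit.

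For a renewal clock, this limit says that $S=U_m$. Conversely, the uniform clock has the property by (9). ∎

### C. Proof of Theorem 3

Put $L_1=1/(2K)$. We apply Lemma 3 twice, with $N$ large.

- In the first cascade, take $h=L_1/4$, $p=1-h$, $d=\varepsilon=L_1/2$ and $1<\gamma^2<1/p$. Its test satisfies $\int_0^{L_1}\phi>0$.
- In the second, take $h=1$, $p=0$, $d=2$, $\varepsilon=1$ and $\gamma^2=2e^{6K}$. Its test satisfies $\int_0^3\|CZ\|^2>e^{6K}$ and $\int_0^3\|Y\|^2=1$.

In each cascade, a Bernoulli clock of rate one has a finite security level. By (9), $\Gamma(U_1)$ is finite in each, and so $U_1$ is safe in each.

Let the game be their direct sum. The payoff of a test with $Z(0)=I$ splits into four blocks. The two diagonal blocks are bounded by the respective values of $\Gamma(U_1)$. The other two start from zero and contribute at most zero. By Theorem 1, the uniform clock of rate $2$ has a finite security level.

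Consider a deterministic clock of rate at most $K$. Divide each gap, from its left end, into as many complete windows of length $L_1$ as possible. At least $T/L_1-n(T)\ge(K-o(1))T$ of these windows lie in $[0,T]$. They are known in advance, so $\mathrm P_2$ can launch the first test in exactly these windows. At most one pulse is unfinished at time $T$. By Lemma 2 and scaling, the clock is defeated.

Consider next a Bernoulli clock $(h,p)$ of rate at most $K$. If $h\ge L_1$, then $S=1$ on $[0,L_1)$, and the first test shows that $S$ is not safe. If $h<L_1$, then $1-p\le Kh<1/2$. Hence $p\ge e^{-2Kh}$ and $S(3)\ge e^{-6K}$.

The last bound also holds for a Poisson clock of rate at most $K$. In both cases the second test gives
$$\int_0^3S\phi\ \ge\ e^{-6K}\int_0^3\|CZ\|^2-1>0.$$
All these clocks are therefore defeated by (8). ∎

## Appendix III: Proof of Theorem 4

*Step 1: the parameter.* By (12), $k_1>0$ exactly when $2Fk_0+\beta^2<0$. Since $q$ is a monic quadratic,
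$$q(k)+q'(k)(k_0-k)=q(k_0)-(k_0-k)^2.\tag{18}$$
If $k_1>0$, this expression vanishes at $k=k_1$, so $q'(k_1)<0$. Differentiating (12) then gives
$$\frac{dk_1}{dk_0}=-\frac{q'(k_1)}{2(k_0-k_1)}>0,\qquad \frac{\partial(d+\nu)}{\partial k_0}=\frac1{q(k_0)}-\frac{k_1q'(k_1)}{q(k_1)^2}\frac{dk_1}{dk_0}\ge\frac1{q(k_0)}.$$
Where $k_1=0$, the last derivative equals $1/q(k_0)$. Thus $d+\nu$ increases continuously and strictly from zero.

If $F\le-\beta$, then $\bar k<\infty$, and the derivative bound shows that $d+\nu\to\infty$ as $k_0\uparrow\bar k$. Otherwise $\bar k=\infty$ and $k_1\to(-F)_+$. In all cases, the limit of $d+\nu$ is (13).

Fix $k_0$ with $d+\nu=1/r$. Define $k(a)$ by $\dot k=-q(k)$ and $k(0)=k_0$ on $[0,d]$, and by $k(a)=k_1$ afterwards. This function is continuous by the definition of $d$.

Let $S$ be the survival function of $d+\nu E$. Whether $\nu$ is zero or positive, $Sk$ is absolutely continuous and
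$$(Sk)'=-S\,q(k).\tag{19}$$
The expression (14) equals $J^*+(rG^2/b)\int_0^\infty Sk$.

*Step 2: the minimizer's guarantee.* Along a test, (19) gives
$$S\phi+\frac{d}{dt}\Big(\frac{SkZ^2}{b}\Big)=-S\,\Big\|Y-\frac{kZ}{b}B_2^\top\Big\|^2\le0.$$
The same holds with $S$ and $k$ shifted by $a$. Since $Sk\ge0$, the weight $S$ is safe and $\Gamma(S(a+\cdot))\le G^2S(a)k(a)/b$. By Lemma 1, the security level is at most (14).

*Step 3: the maximizer's guarantee.* Use the Brownian attack with
$$Z(t,s)=G\exp\int_s^t\big(F+k(\theta-\ell(s))\big)d\theta,\qquad Y(t,s)=\frac{k(t-\ell(s))Z(t,s)}{b}\,B_2^\top.$$
Take memory $L=\infty$ if $F<0$, and $L=\max\{d,k_0/\beta^2\}$ if $F\ge0$.

Given the clock, $e(t)$ has variance $G^2V(a)$, where $V$ depends only on the age $a=t-\ell(t)$. The conditional mean of $\|Ce\|^2-\|w\|^2$ is $G^2f(a)/b$, with
$$f=(\beta^2-k^2)V.$$
For $a\le L$, we have $\dot V=2(F+k)V+1$ and $V(0)=0$. On $[0,d]$, direct substitution and (18) give
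$$V=\frac{k_0-k}{q(k)},\qquad\dot V=\frac{q(k_0)-(k_0-k)^2}{q(k)}\ge0,\qquad f=k_0-k\dot V\le k_0.$$
Since $k_1\dot V(d)=0$, we have $f(d)=k_0$.

For $a\ge d$, the function $V$ is bounded and $f\ge k_0$. There are three cases.

- If $k_1>0$, then $F<0$ and $\dot V(d)=0$, so $V$ and $f$ remain constant.
- If $k_1=0$ and $F<0$, then $V$ is nondecreasing with a finite limit, and $f=\beta^2V$.
- If $F\ge0$, then $k_1=0$ and $V$ is nondecreasing up to age $L$. For larger ages, $|Z|\ge|G|$ gives $V\ge L\ge k_0/\beta^2$. The finite memory keeps $V$ bounded.

Consequently, the integral of $k_0-f$ over any one piece is at most the nonnegative number
$$\int_0^dk\dot V\,da=k_1V(d)+\int_0^d(k_0-k)\,da=\int_0^\infty S\,(k_0-k)\,da.$$
By Lemma 2, every policy of rate at most $r$ incurs
$$J\ \ge\ J^*+\frac{G^2}{b}\Big(k_0-r\int_0^\infty S\,(k_0-k)\,da\Big)=J^*+\frac{rG^2}{b}\int_0^\infty Sk\,da$$
against this one attack. Together with Step 2, this proves statement 2.

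Finally, let $0<r\le1/\tau^*$, so that $\bar k=\infty$. A clock of rate at most $r$ meets the budget $1/(d+\nu)$ for every $k_0$. Its security level is therefore at least the value (14) for each of these budgets. As $k_0\to\infty$, both $k_1$ and $d+\nu$ stay bounded, while $\int_{k_1}^{k_0}k\,dk/q(k)\to\infty$. This proves statement 1. ∎
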